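# Synthetic Augmentation in High Dimensions: When the Excess Risk Decomposition Holds, When It Shifts, and When It Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained with synthetic minority samples pays for both distribution bias and sampling noise. Ma and Zhang (2026) represented its balanced excess risk as a quadratic function of a Gaussian vector when the number $d$ of parameters is fixed. They left growing dimension open.

We prove a finite-sample decomposition that holds for $d$ up to a small multiple of the augmented sample size $N$. It covers smooth losses, sub-Gaussian data, misspecified models and inconsistent generators. The excess risk is a Gaussian quadratic, plus a deterministic shift, plus an error that is smaller than the standard deviation by a factor $\sqrt{d/N}$. If $\beta$ is the norm of the bias vector, the shift is $O(\beta d/N+d^2/N^2)$, and this order is attained. The shift is negligible for all such problems exactly when $d^{3/2}/N+\min\{d/\sqrt N,\beta\sqrt d\}\to0$. With the shift, the approximation is valid whenever $d=o(N)$, and this range cannot be enlarged. We also give an expansion for generators and synthetic sizes chosen from the training data.

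## 1 Introduction

When one class is rare, it is common to train on the real data together with synthetic minority samples. Ma and Zhang (2026) analyzed this practice under the balanced risk. Their main result, Theorem 2, writes the excess risk as a squared bias, a term linear in a Gaussian vector, and a Gaussian quadratic form. Its remainder is $O_P((\beta+N^{-1/2})^3)$, where $\beta$ measures the combined effect of class imbalance and generator mismatch. Their rates and their rules for the synthetic size follow from this decomposition.

**What is left open: the role of dimension.** The constants in that remainder depend on $d$, and its authors pose the high-dimensional case as an open problem. Tracking constants does not settle it. Without bias, the excess risk has mean of order $d/N$ and standard deviation of order $\sqrt d/N$. Even an ideal bound $(d/N)^{3/2}$ on the cubic Taylor term exceeds this standard deviation once $d>\sqrt N$.

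**Our approach: separate the mean of the remainder from its fluctuations.** We show that the Taylor remainder is nearly deterministic and that its cubic part nearly averages to zero. We then couple the scalar quadratic form with its Gaussian version directly. This saves a factor $\sqrt d$ over coupling the whole score vector.

**Two questions and the regimes they reveal.**

> *Q1. How large can the dimension be?*

Up to a deterministic shift, the Gaussian quadratic gives the law of the excess risk for all $d=o(N)$ (Theorem 1). If $d/N$ has a positive limit, it can be wrong for every shift (Proposition 1).

> *Q2. When can the shift be dropped?*

The answer depends on the bias, as the table shows. "Needed" means that it is needed in an explicit classification problem (Theorem 2).

| Dimension | $\beta\ll d^{-1/2}$ | $\beta\gtrsim d^{-1/2}$ |
|---|---|---|
| $d\ll N^{1/2}$ | negligible | negligible |
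| $N^{1/2}\lesssim d\ll N^{2/3}$ | negligible | needed |
| $N^{2/3}\lesssim d\ll N$ | needed | needed |

**Related work.** Ahmad et al. (2025), Lyu et al. (2025) and Xia and Klusowski (2026) bound the excess risk of synthetic oversampling in finite samples. Ma, Lyu and Zhang (2026) study score-based criteria. Ma, Zhang and Zhang (2026) study fairness and allow generators fitted on the same sample. These works give bounds, whereas our subject is the distribution of the excess risk.

For general M-estimation, Ostrovskii and Bach (2018) prove finite-sample risk bounds, and Spokoiny (2024) gives expansions when the random part of the objective is linear in the parameter. Lei, Bickel and El Karoui (2016) and Louart (2026) prove central limit theorems for high-dimensional or regularized M-estimators. The exponents $1/2$ and $2/3$ go back to Portnoy (1988), who obtained them for linear functionals and likelihood ratios in exponential families.

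The closest general expansion we know is Theorem 1 of Lin et al. (2024). For a smooth functional of a Z-estimator, it gives a linear term, an explicit bias, and a remainder $(\sqrt d/N+(d/N)^{3/2})\log^5N$, provided $N\gtrsim d^{3/2}$ up to logarithms. Their class of estimators is broader than ours. For the excess risk with $\beta=0$, however, that remainder exceeds the standard deviation. We reach $d\le cN$, include this degenerate case, and lose no logarithms.

Three ideas in the proofs come from earlier work. Concentrating a Taylor remainder about its mean is used by Koltchinskii and Zhilova (2019) in Gaussian models. Our leave-one-out step follows El Karoui (2018). Our coupling adapts the exchangeable-pair interpolation of Bonis (2020) and the symmetry argument of Fang and Koike (2020), who obtained the range $d=o(N)$ for centered balls.

**Organization.** Section 2 sets up the problem and Section 3 states the decomposition. Sections 4 and 5 treat local asymmetry and local symmetry, and show that the thresholds are sharp. Section 6 treats data-dependent generators, and Section 7 discusses limitations. Details of the examples and all proofs are in the Supplementary Materials.

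## 2 Notation and Problem Formulation

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The Kolmogorov distance between the laws of two variables is $d_K$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and $\lambda$ in Assumption 1.

**Problem formulation.** We use the setting of Ma and Zhang (2026). There are $n_0$ draws from $\mathcal P_0$ with label $0$, $n_1$ draws from $\mathcal P_1$ with label $1$, and $\tilde n$ draws from $\mathcal P_{\rm syn}$ with label $1$. Their total is $N$, and their proportions are $\pi_0,\pi_1,\tilde\pi$. List the labeled observations as $z_1,\dots,z_N$. Except in Section 6 they are independent, so the generator is fixed or trained on separate data.

Let $\ell_i(\theta)=\ell(\theta;z_i)$ for $\theta\in\Theta\subset\mathbb R^d$. Let $R_0,R_1,R_{\rm syn}$ be the expected losses in the three groups, assumed finite. The balanced, synthetic population and empirical risks are
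$$R=\tfrac12(R_0+R_1),\qquad \tilde R=\pi_0R_0+\pi_1R_1+\tilde\pi R_{\rm syn},\qquad \hat R=\frac1N\sum_i\ell_i .$$
Their minimizers over $\Theta$ are $\theta^*,\tilde\theta,\hat\theta$. We study the balanced excess risk $\mathcal E=R(\hat\theta)-R(\theta^*)$.

With $\phi=R_0-R_1$ and $\psi=R_{\rm syn}-R_1$, the bias vector is
$$b=\nabla\tilde R(\theta^*)=(\pi_0-\tfrac12)\nabla\phi(\theta^*)+\tilde\pi\nabla\psi(\theta^*).$$
Let $\Sigma_0(\theta),\Sigma_1(\theta),\tilde\Sigma(\theta)$ be the covariances of the loss gradient in the three groups, and let $\Sigma=\pi_0\Sigma_0+\pi_1\Sigma_1+\tilde\pi\tilde\Sigma$. Throughout,
$$\beta=\|b\|,\qquad \epsilon=\sqrt{d/N},\qquad \sigma=\frac{\beta}{\sqrt N}+\frac{\sqrt d}{N}.$$

## 3 Excess Risk Analysis in Growing Dimension

**Assumption 1.** There are constants $K\ge1$ and $\lambda>0$ with the following properties.

- **(A1)** $\Theta$ is compact and convex, has diameter at most $K$, and contains the balls of radius $1/K$ about $\theta^*$ and $\tilde\theta$. On $\Theta$, $\nabla^2R\succeq\lambda I$ and $\nabla^2\tilde R\succeq\lambda I$.
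- **(A2)** The loss is $C^4$ in $\theta$. There are a matrix $M(z)$ and a scalar $W(z)$ such that, for all $\theta\in\Theta$ and $k=2,3,4$,
$$|u^\top\nabla\ell(\theta^*;z)|\le W(z)\|M(z)u\|,\qquad |\nabla^k\ell(\theta;z)[u_1,\dots,u_k]|\le\prod_{j=1}^k\|M(z)u_j\|.$$
In each group, $\|W\|_{\psi_2}\le K$ and $\big\|\,\|Mu\|\,\big\|_{\psi_2}\le K\|u\|$ for all $u$.
- **(A3)** $\Sigma(\tilde\theta)\succeq\lambda I$.

For sub-Gaussian covariates, the logistic loss satisfies (A2) with $M=x^\top$ and $W=1$. The squared loss satisfies it with $M=\sqrt2x^\top$ when $\|\theta^*\|$ is bounded. For fixed $d$ and bounded covariates, any loss with continuous derivatives up to order four satisfies it with $M$ a multiple of $I$. The loss need not be convex, and the coordinates of $x$ need not be independent.

Put $H=\nabla^2\tilde R(\tilde\theta)$, $a=\nabla R(\tilde\theta)$, $A=\nabla^2R(\tilde\theta)$ and $q(v)=a^\top v+\frac12v^\top Av$. For $Z\sim\mathcal N(0,I_d)$ define
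$$G=R(\tilde\theta)-R(\theta^*)+q\big(-N^{-1/2}H^{-1}\Sigma(\tilde\theta)^{1/2}Z\big).$$

**Theorem 1 (Excess risk decomposition in growing dimension).** *Suppose Assumption 1 holds and $d\le cN$. Then $\mathrm{sd}(G)\asymp\sigma$. On an extension of the probability space there is $Z\sim\mathcal N(0,I_d)$ such that*
$$\mathcal E=G+\kappa+\mathrm{Rem},\qquad \mathbb E|\mathrm{Rem}|\le C\sqrt{\frac dN}\;\sigma .$$
*The deterministic shift $\kappa=\mathbb E\mathcal E-\mathbb EG$ satisfies*
$$|\kappa|\le C\Big(\frac{\beta d}N+\frac{d^2}{N^2}\Big).$$

The theorem does not require $\beta$ to be small. To compare it with the earlier result, put
$$H_*=\nabla^2\tilde R(\theta^*),\qquad \Omega=H_*^{-1}\nabla^2R(\theta^*)H_*^{-1}.$$
The three leading terms of Ma and Zhang add up to
$$G_*=\tfrac12\big(b+N^{-1/2}\Sigma(\theta^*)^{1/2}Z\big)^\top\Omega\,\big(b+N^{-1/2}\Sigma(\theta^*)^{1/2}Z\big).$$

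**Corollary 1 (Dimension-explicit remainder).** *In the setting of Theorem 1,*
$$\mathbb E|\mathcal E-G_*|\le C\Big(\beta^3+\frac{\beta d}N+\frac d{N^{3/2}}+\frac{d^2}{N^2}\Big).$$

For fixed $d$ this is their remainder, now in expectation.

**Corollary 2 (Law of the excess risk).** *In the setting of Theorem 1, $d_K(\mathcal E,G+\kappa)\le C(d/N)^{1/6}$. Along any sequence with $d/N\to0$, we have $d_K(\mathcal E,G)\to0$ if and only if $\kappa/\sigma\to0$. This holds whenever*
$$\frac{d^{3/2}}N+\min\Big\{\frac d{\sqrt N},\ \beta\sqrt d\Big\}\to0. \tag{1}$$

**Remark 1 (Choice of synthetic size).** We have
$$\mathbb EG=R(\tilde\theta)-R(\theta^*)+\frac{\mathrm{tr}(AH^{-1}\Sigma(\tilde\theta)H^{-1})}{2N}\asymp\beta^2+\frac dN. \tag{2}$$
Since $\beta\epsilon^2+\epsilon^4\lesssim\epsilon(\beta^2+\epsilon^2)$, Theorem 1 gives $\mathbb E\mathcal E=(1+O(\epsilon))\,\mathbb EG$. Suppose $d\le cn_0$ and Assumption 1 holds for all candidate sizes $\tilde n$. Then the minimizer of (2) has expected excess risk within a factor $1+O(\sqrt{d/n_0})$ of the best candidate.

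## 4 Local Asymmetry: When the Shift Cannot Be Ignored

Ma and Zhang call a problem locally asymmetric when $\|\nabla\phi(\theta^*)\|$ is bounded away from zero. Let $n_1\le n_0/2$. By (2), naive balancing $\tilde n=n_0-n_1$ attains the rate $d/n_0$ exactly when $\|\nabla\psi(\theta^*)\|\lesssim\sqrt{d/n_0}$. The next example shows that the shift matters even when $\nabla\psi(\theta^*)=0$.

**Example 1 (A generator that omits the noise features).** Let $t$ equal $1$ or $-1$ with probabilities $3/4$ and $1/4$, and let $w\sim\mathcal N(0,I_{d-1})$ be independent of $t$. Let $\mathcal P_1,\mathcal P_0,\mathcal P_{\rm syn}$ be the laws of $(t,w)$, $-(t,w)$ and $(t,0)$. Use the loss $(y-\theta^\top x)^2$ on the unit ball. Assume
$$n_0\ge3n_1,\qquad n_0-n_1\le\tilde n\le3n_0-n_1 .$$
Then $\|\nabla\phi(\theta^*)\|=1$ and $\nabla\psi(\theta^*)=0$. The bias $\beta=\frac12-\pi_0$ runs from $0$ to $\frac14$ as $\tilde n$ increases.

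**Theorem 2 (The shift bound is attained).** *Example 1 satisfies Assumption 1 with absolute constants. If $2\le d\le cN$, then under every coupling of $Z$ with the data,*
$$\mathbb E|\mathcal E-G_*|\ \ge\ \kappa\ \ge\ \frac1{128}\Big(\frac{\beta d}N+\frac{d^2}{N^2}\Big).$$
*If $d/N\to0$ in this example, then $d_K(\mathcal E,G)\to0$ if and only if (1) holds.*

Under naive balancing in Example 1, $\beta=0$ and $G=G_*$. The fixed-dimensional formula then gives the correct law exactly when $d=o(N^{2/3})$.

## 5 Local Symmetry: When No Shift Is Enough

Under local symmetry $\nabla\phi(\theta^*)=0$, so $\beta=\tilde\pi\|\nabla\psi(\theta^*)\|$. By (2), adding $\tilde n\asymp n_0$ synthetic samples worsens the rate $d/n_0$ exactly when $\|\nabla\psi(\theta^*)\|\gg\sqrt{d/n_0}$. A classical least-squares calculation in this regime shows that the range $d=o(N)$ is the largest possible.

**Example 2 (Pure noise).** Let all three distributions be $\mathcal N(0,I_d)$, with $d/N\to\gamma\in(0,1)$. Use the loss $(2y-1-\theta^\top x)^2$ on a centered ball of fixed radius greater than $\sqrt{\gamma/(1-\gamma)}$.

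**Proposition 1.** *Example 2 satisfies Assumption 1, and $\liminf_{N\to\infty}\inf_{x\in\mathbb R}d_K(\mathcal E,G+x)>0$.*

## 6 Generators and Sizes Chosen from the Data

In practice the generator is often fitted to the training sample, and $\tilde n$ is tuned on it. Let $\mathcal F$ be a $\sigma$-field for which the real data, $\mathcal P_{\rm syn}$ and $\tilde n$ are measurable. Given $\mathcal F$, let the synthetic observations be independent draws from $\mathcal P_{\rm syn}$. The quantities $N,\tilde R,b,\Omega,\tilde\Sigma$ keep their definitions and are now random.

**Theorem 3 (No sample splitting).** *Let $d=o(n_0)$. Suppose that, with probability tending to one, (A1) and (A2) hold and $\Sigma_0,\Sigma_1,\tilde\Sigma\succeq\lambda I$ at $\theta^*$. The fourth derivative is not required. Then, on an extension of the probability space, there are independent standard Gaussian vectors $Z_0,Z_1,\tilde Z$, the last independent of $\mathcal F$, such that*
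$$\mathcal E=\tfrac12(b+\zeta)^\top\Omega(b+\zeta)+O_P\big((\beta+\sqrt{d/N})^3\big),$$
*where, with the covariances evaluated at $\theta^*$,*
$$\zeta=N^{-1}\big(\sqrt{n_0}\,\Sigma_0^{1/2}Z_0+\sqrt{n_1}\,\Sigma_1^{1/2}Z_1+\sqrt{\tilde n}\,\tilde\Sigma^{1/2}\tilde Z\big).$$

Here $b$ may be correlated with $\zeta$. For random oversampling in fixed dimension, $\nabla\psi(\theta^*)$ is the sampling error of the minority gradient itself. That error therefore enters $b+\zeta$ with weight $\pi_1+\tilde\pi$.

## 7 Discussion

Dimension affects the decomposition in two stages. It first moves the center of the excess risk, at $d\asymp N^{1/2}$ or $d\asymp N^{2/3}$ according to the bias. It changes the fluctuations only at $d\asymp N$.

Some questions remain. We determine the worst-case order of $\kappa$ but do not estimate it from data. We do not claim that the factor $\sqrt{d/N}$ in the bound on $\mathrm{Rem}$ is optimal. The hinge loss is not covered. Finally, Theorem 3 needs the fitted generator to satisfy (A2). Bootstrap and SMOTE do so for fixed $d$ and bounded covariates, but need not when $d$ grows.

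# Supplementary Materials

## S1 Details of Examples

We use standard facts about an $n\times p$ standard Gaussian matrix $X$ with $n>p+1$ (Muirhead, 1982). Its polar factor $X(X^\top X)^{-1/2}$ is uniformly distributed and independent of $X^\top X$. For a fixed unit vector $u$, $1/u^\top(X^\top X)^{-1}u\sim\chi^2_{n-p+1}$. Let $\Pi$ be the projection onto the column space of $X$. For any vector $v$ determined by $\Pi$ and by variables independent of $X$, these facts give
$$\|(X^\top X)^{-1}X^\top v\|^2\overset{d}{=}\|\Pi v\|^2/\chi^2_{n-p+1}, \tag{S1}$$
with independent numerator and denominator.

### S1.1 Example 1 and proof of Theorem 2

Negating a majority covariate does not change its loss. We may therefore take every real covariate to be $(t_i,w_i)$. Put $n=n_0+n_1$ and $p=d-1$, and let $\mathbf y,\mathbf t\in\mathbb R^n$ hold the real labels and first coordinates. The restrictions on the sizes give $\pi_0\in[\frac14,\frac12]$, $n/N\ge\frac14$ and $n_1/n\le\frac14$.

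The minimizers $\theta^*$ and $\tilde\theta$ vanish outside the first coordinate, with
$$\theta_1^*=\tfrac14,\qquad \tilde\theta_1=\tfrac12(1-\pi_0)=\tfrac14+\tfrac\beta2 .$$
Also $A=2I$, $H=2\,\mathrm{diag}(1,\frac nNI_p)$ and $\mathcal E=\|\hat\theta-\theta^*\|^2$. Put
$$v(s)=\mathbb E\|\mathbf y-s\mathbf t\|^2=n_1(1-s)+ns^2 .$$
At the point $(s,0)$ we have $\Sigma=\mathrm{diag}\big(3(1-\pi_0),\,4N^{-1}v(s)I_p\big)$. Since $v(\tilde\theta_1)\ge v(\frac14)\ge n/16$, Assumption 1 holds and $\mathbb EG\ge\mathbb EG_*$. Hence $\mathbb E|\mathcal E-G_*|\ge\kappa$.

Let $\check\theta=N^{-1}\sum_{i\le N}t_iy_i$ and $\bar\theta=\mathbf t^\top\mathbf y/n$. Then
$$\mathbb E\check\theta=\tilde\theta_1,\quad \mathbb E\bar\theta=\frac{n_1}{2n},\quad \mathrm{Var}\,\check\theta=\frac{3(1-\pi_0)}{4N},\quad \mathrm{Cov}(\check\theta,\bar\theta)=\frac{3n_1}{4Nn}\le\frac12\mathrm{Var}\,\check\theta, \tag{S2}$$
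and (2) becomes
$$\mathbb EG=\mathbb E(\check\theta-\tfrac14)^2+p\,v(\tilde\theta_1)/n^2 .$$

Let $\theta^\circ$ be the unconstrained least-squares solution, and write $\theta_1^\circ=\check\theta+h$ and $\mathbf r=\mathbf y-\check\theta\mathbf t$. Let $\Pi$ project onto the $p$ noise columns. After profiling out the other coordinates, $h$ minimizes $Nh^2-\|\Pi(\mathbf r-h\mathbf t)\|^2$. Thus
$$h=-\frac{\mathbf t^\top\Pi\mathbf r}{N-\mathbf t^\top\Pi\mathbf t}.$$

*First coordinate.* Write $\mathbf r=(\bar\theta-\check\theta)\mathbf t+\mathbf r_\perp$, with $\mathbf r_\perp$ orthogonal to $\mathbf t$. A reflection that fixes $\mathbf t$ and negates $\mathbf r_\perp$ preserves the law of $\Pi$. Therefore
$$\mathbb E[h\mid t_1,\dots,t_N]=k(\check\theta-\bar\theta),\qquad k=\mathbb E\frac{\mathbf t^\top\Pi\mathbf t}{N-\mathbf t^\top\Pi\mathbf t}\ge\frac pN .$$
By (S2), $\check\theta-\frac14$ has mean $\beta/2$, $\check\theta-\bar\theta$ has mean at least $1/8$, and their covariance is nonnegative. So
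$$\mathbb E(\theta_1^\circ-\tfrac14)^2-\mathbb E(\check\theta-\tfrac14)^2\ge2k\,\mathbb E\big[(\check\theta-\tfrac14)(\check\theta-\bar\theta)\big]\ge\frac{\beta p}{8N}.$$

*Other coordinates.* Since $h\,\mathbf t^\top\Pi\mathbf r\le0$, we have $\|\Pi(\mathbf r-h\mathbf t)\|\ge\|\Pi\mathbf r\|$. By (S2),
$$\mathbb E\|\mathbf r\|^2-v(\tilde\theta_1)=n\,\mathrm{Var}\,\check\theta-2n\,\mathrm{Cov}(\check\theta,\bar\theta)\ge0 .$$
Now (S1) gives
$$\mathbb E\|\theta^\circ_{2:d}\|^2-\frac{p\,v(\tilde\theta_1)}{n^2}\ge p\,v(\tilde\theta_1)\Big(\frac1{n(n-p-1)}-\frac1{n^2}\Big)\ge\frac{p^2}{16N^2}.$$

By Lemma S1 below, $\hat\theta=\theta^\circ$ outside an event of probability $Ce^{-c'N}$. The formula for $h$ and (S1) give $\mathbb E\|\theta^\circ\|^4\le C$. Replacing $\theta^\circ$ by $\hat\theta$ thus changes the expected risk by at most $1/(32N^2)$, once $c$ is small enough, because $N\ge1/c$. The lower bound on $\kappa$ follows from $p\ge d/2$.

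Together with Theorem 1, this gives $\kappa\asymp\beta\epsilon^2+\epsilon^4$. The last claim follows from Corollary 2 and (S13). ∎

### S1.2 Example 2 and proof of Proposition 1

Here $\theta^*=\tilde\theta=0$, $A=H=2I$ and $\Sigma(0)=4I$. So Assumption 1 holds and $G\sim\chi_d^2/N$.

By (S1), the unconstrained estimator has excess risk distributed as $NU/\chi^2_{N-d+1}$, where $U\sim\mathrm{Beta}(\frac d2,\frac{N-d}2)$ is independent of the denominator. This tends to $\gamma/(1-\gamma)$, so the constraint is inactive with probability tending to one.

After centering and multiplying by $\sqrt N$, the delta method gives normal limits for $\mathcal E$ and $G$. Their variances are
$$\frac{2\gamma}{1-\gamma}+\frac{2\gamma^2}{(1-\gamma)^3}\qquad\text{and}\qquad 2\gamma .$$
These differ, so no translation makes the two laws asymptotically equal. ∎

## S2 Proofs

### S2.1 Preliminaries

Write $U\prec r$, or $U=O_\prec(r)$, if $(\mathbb E|U|^p)^{1/p}\le C_pr$ for every $p\ge1$, with $C_p$ depending only on $p,K,\lambda$. By Hölder's and Minkowski's inequalities, such bounds may be multiplied and averaged.

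By (A2), the derivatives of orders one to four of $R$, $\tilde R$ and $\mathbb E\ell_i$ have bounded norm on $\Theta$. With (A1), this gives
$$\|\tilde\theta-\theta^*\|\asymp\|a\|\asymp\beta\lesssim1 .$$
Put
$$M_i=(I+M(z_i)^\top M(z_i))^{1/2},\qquad |u|_i=\|M_iu\|,\qquad \Lambda=\Big\|\frac1N\sum_iM_i^2\Big\| .$$
Integrating the bound on the Hessian in (A2) yields
$$\|M_i^{-1}\nabla\ell_i(\theta)\|\le W(z_i)+|\theta-\theta^*|_i. \tag{S3}$$
For fixed $\theta$ and unit $u$, the variables $u^\top\nabla\ell_i(\theta)$, $\nabla^2\ell_i(\theta)[u,u]$ and $|u|_i^2$ are therefore sub-exponential with bounded norms.

Let $\hat H=\nabla^2\hat R(\tilde\theta)$ and $\hat R^{(i)}=\hat R-\ell_i/N$. Let $\hat\theta^{(i)}$ be a minimizer of $\hat R^{(i)}$ over $\Theta$, chosen independently of $z_i$.

**Lemma S1.** *Let $d\le cN$. Then $\Lambda\prec1$, $\|\nabla\hat R(\tilde\theta)\|\prec\epsilon$ and $\|\hat H-H\|\prec\epsilon$. There are constants $C_1,c'>0$ such that, outside an event of probability $Ce^{-c'N}$:*

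- *$\Lambda\le C_1$;*
- *$\hat R$ and every $\hat R^{(i)}$ have Hessian at least $\lambda I/2$ on $\Theta$;*
- *their minimizers lie within $\rho=K^{-1}(1+4C_1/\lambda)^{-1}$ of $\tilde\theta$.*

*Proof.* Apply Bernstein's inequality on a $\frac14$-net of the unit sphere (Vershynin, 2018, Sections 2.8 and 4.4). With probability at least $1-6e^{-x}$, each of $N^{-1}\sum_iM_i^2$, $\nabla\hat R(\tilde\theta)$ and $\hat H$ is within
$$C\big(\sqrt{(d+x)/N}+(d+x)/N\big)$$
of its mean. This proves the moment bounds, and $x=N$ gives $C_1$.

Choose a constant $T$ such that $\mathbb E[|u|_i^2\mathbf 1\{|u|_i>T\}]\le\lambda/100$ for all unit $u$. By (A2),
$$\big|(\nabla^2\ell_i(\theta)-\nabla^2\ell_i(\theta'))[u,u]\big|\le T^2|\theta-\theta'|_i+2|u|_i^2\mathbf 1\{|u|_i>T\}.$$
The first term averages over $i$ to at most $T^2\Lambda^{1/2}\|\theta-\theta'\|$. Choose a constant $\eta$ so that $T^2C_1^{1/2}\eta\le\lambda/100$ and $\nabla^2\tilde R$ varies by at most $\lambda/100$ over distance $\eta$.

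An $\eta$-net of $\Theta$ and the net of the sphere give at most $e^{Cd}$ pairs $(\theta',u)$. By Bernstein's inequality, outside an event of probability $Ce^{-c'N}$, all pairs satisfy
$$|(\nabla^2\hat R-\nabla^2\tilde R)(\theta')[u,u]|\le\frac\lambda{100},\qquad \frac1N\sum_i|u|_i^2\mathbf 1\{|u|_i>T\}\le\frac\lambda{50}.$$
Then $\sup_\Theta\|\nabla^2\hat R-\nabla^2\tilde R\|\le14\lambda/100$. With probability of the same form, $\|\nabla\hat R(\tilde\theta)\|\le\lambda\rho/2$. Strong convexity then gives
$$\|\hat\theta-\tilde\theta\|\le2\|\nabla\hat R(\tilde\theta)\|/\lambda\le\rho .$$
Dropping one observation changes the mean gradient and Hessian by $O(1/N)$. The same argument thus applies to each $\hat R^{(i)}$, and a union bound finishes the proof. ∎

In Sections S2.1–S2.3, every variable is trivially $\prec N^C$, and every claimed rate is at least $N^{-2}$. We may therefore prove pathwise bounds on the event of Lemma S1, whose complement contributes negligibly to each moment.

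We use three facts repeatedly.

- **(F1)** If a matrix or vector $B$ is independent of $z_i$ and $\|B\|_F\prec r$, then $\|M_iB\|_F\prec r$. To see this, condition on $B$ and apply (A2) to each column. In particular, $\|M_i\|_F\prec\sqrt d$.
- **(F2)** If $\|v\|\prec r$, and $\|v-v'\|\prec r/\sqrt d$ for some $v'$ independent of $z_j$, then $|v|_j\prec r$. This follows from (F1) and $|v|_j\le|v'|_j+\|M_j\|\|v-v'\|$.
- **(F3)** If $|u^\top v|\le N^{-1}\sum_j|u|_jh_j$ for all $u$, and all $h_j\prec r$, then $\|v\|\prec r$. Indeed, Cauchy–Schwarz gives $\|v\|^2\le\Lambda N^{-1}\sum_jh_j^2$.

Define
$$\Delta=\hat\theta-\tilde\theta,\qquad \Delta^{(i)}=\hat\theta^{(i)}-\tilde\theta,\qquad \delta_i=\hat\theta-\hat\theta^{(i)},$$
$$g_i=\nabla\ell_i(\tilde\theta),\qquad \xi=-H^{-1}\nabla\hat R(\tilde\theta),\qquad \xi^{(i)}=\xi+H^{-1}g_i/N .$$
Lemma S1 and strong convexity give $\|\Delta\|,\|\xi\|\prec\epsilon$ and $\|\delta_i\|\le2\|\nabla\ell_i(\hat\theta^{(i)})\|/(\lambda N)$. By (S3) and (F1),
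$$\|\delta_i\|\prec\sqrt d/N,\qquad \|\xi-\xi^{(i)}\|\prec\sqrt d/N. \tag{S4}$$
Since $\sqrt d/N\le\epsilon/\sqrt d$, (F2) applies. For all $i,j$ and every fixed matrix $J$ of bounded norm,
$$|Jv|_j\prec\epsilon\qquad\text{for } v\in\{\Delta,\Delta^{(i)},\xi,\xi^{(i)}\}. \tag{S5}$$
Expanding $\nabla\hat R(\hat\theta)=0$ about $\tilde\theta$ gives $H(\Delta-\xi)=-(\hat H-H)\Delta-v$, where (F3) applies to $v$ with $h_j=|\Delta|_j^2$. Using also (S4), we obtain
$$\|\Delta-\xi\|\prec\epsilon^2,\qquad\|\Delta^{(i)}-\xi^{(i)}\|\prec\epsilon^2. \tag{S6}$$

The Taylor remainder to be controlled is
$$F=R(\hat\theta)-R(\tilde\theta)-q(\xi).$$

### S2.2 Fluctuations of the remainder

**Lemma S2.** $\mathrm{sd}(F)\lesssim\epsilon\sigma$.

*Proof.* Let $F^{(i)}=R(\hat\theta^{(i)})-R(\tilde\theta)-q(\xi^{(i)})$, which does not depend on $z_i$. The Efron–Stein inequality states that $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F^{(i)})^2$ (Boucheron et al., 2013, Theorem 3.1). It therefore suffices to show that $N(F-F^{(i)})\prec(\beta+\epsilon)\epsilon$.

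*Step 1: the effect of one observation.* Let $H_i=\nabla^2\hat R^{(i)}(\hat\theta^{(i)})$. Put $\Gamma_i=H_i^{-1}$ if $H_i\succeq\lambda I/2$, and $\Gamma_i=0$ otherwise. This matrix is bounded and independent of $z_i$. Set $\delta_i'=-\Gamma_i\nabla\ell_i(\hat\theta)/N$.

For $j\ne i$, apply (F1) with $B=\Gamma_iM_j$, together with (S3) and (S5):
$$|\delta_i'|_j\le N^{-1}\|M_j\Gamma_iM_i\|\,\|M_i^{-1}\nabla\ell_i(\hat\theta)\|\prec\sqrt d/N .$$
We have $\nabla\hat R^{(i)}(\hat\theta)=-\nabla\ell_i(\hat\theta)/N=H_i\delta_i'$. Thus $\|\delta_i'\|\le(2C_1/\lambda)\|\delta_i\|$, and the choice of $\rho$ ensures $\hat\theta^{(i)}+\delta_i'\in\Theta$.

Taylor's formula at $\hat\theta^{(i)}$, and (F3) with $h_j=|\delta_i'|_j^2$ for $j\neq i$ and $h_i=0$, give
$$\|\nabla\hat R^{(i)}(\hat\theta^{(i)}+\delta_i')-\nabla\hat R^{(i)}(\hat\theta)\|\prec d/N^2 .$$
By strong convexity, $\|\delta_i-\delta_i'\|\prec\epsilon^2/N$.

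*Step 2: comparison of the increments.* Let
$$w=\Gamma_i\nabla R(\hat\theta^{(i)}),\qquad w_0=H^{-1}(a+A\xi^{(i)}).$$
Both are independent of $z_i$ and have norm $\prec\beta+\epsilon$. Expand $R$ at $\hat\theta^{(i)}$ and $q$ at $\xi^{(i)}$. By (S4) and Step 1,
$$N(F-F^{(i)})=-w^\top(\nabla\ell_i(\hat\theta)-g_i)-(w-w_0)^\top g_i+O_\prec(\epsilon^2).$$
The first term is at most $|w|_i|\Delta|_i\prec(\beta+\epsilon)\epsilon$ in absolute value. For the second, independence reduces the task to showing $\|w-w_0\|\prec(\beta+\epsilon)\epsilon$. Write
$$\begin{aligned}H_i(w-w_0)={}&\big[\nabla R(\hat\theta^{(i)})-a-A\xi^{(i)}\big]-\big[\nabla^2\hat R^{(i)}(\tilde\theta)-H\big]w_0\\&-\big[H_i-\nabla^2\hat R^{(i)}(\tilde\theta)\big]w_0 .\end{aligned}$$
The first bracket has norm $\prec\epsilon^2$ by (S6). The second has norm at most $\|\hat H-H\|+\|M_i\|^2/N\prec\epsilon$. For the last term, use (F3) with $h_j=|\Delta^{(i)}|_j|w_0|_j$, which is $\prec\epsilon(\beta+\epsilon)$ by (F1) and (S5). ∎

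### S2.3 Mean of the remainder

**Lemma S3.** $|\mathbb EF|\lesssim\beta\epsilon^2+\epsilon^4$.

*Proof.* Put $r=\Delta-\xi$. Expanding $R$ to third order and using (S6),
$$F=\xi^\top Ar+\tfrac16\nabla^3R(\tilde\theta)[\xi,\xi,\xi]+O_\prec(\beta\epsilon^2+\epsilon^4).$$
Because $\nabla\tilde R(\tilde\theta)=0$, we have $\xi=\sum_j\xi_j$ with independent centered terms $\xi_j=-H^{-1}(g_j-\mathbb Eg_j)/N$. These satisfy $\|\xi_j\|\prec\sqrt d/N$.

Let $T$ be a fixed trilinear form of bounded norm, and let $v$ be the sum of any subset of the $\xi_j$. Only the diagonal terms have nonzero mean, so
$$|\mathbb E\,T[v,v,v]|\lesssim\sum_j\mathbb E\|\xi_j\|^3\lesssim d^{3/2}/N^2\le\epsilon^4. \tag{S7}$$
This handles the cubic term.

For the remaining term let $J=H^{-1}A$, so that $\xi^\top Ar=(J\xi)^\top Hr$. Expand $(J\xi)^\top\nabla\hat R(\hat\theta)=0$ to second order in $\Delta$, and then replace $\Delta$ by $\xi$. This gives
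$$\xi^\top Ar=-(\hat H-H)[J\xi,\xi]-\tfrac12\nabla^3\hat R(\tilde\theta)[J\xi,\xi,\xi]+O_\prec(\epsilon^4). \tag{S8}$$
Indeed, the three errors are bounded by
$$\frac1N\sum_j|J\xi|_j|\Delta|_j^3,\qquad \|\hat H-H\|\,\|J\xi\|\,\|r\|,\qquad\frac1N\sum_j|r|_j|J\xi|_j(|\Delta|_j+|\xi|_j).$$
Each is $\prec\epsilon^4$, by (S5), (S6) and $N^{-1}\sum_j|r|_j^2\le\Lambda\|r\|^2$.

Fix $j$ and put $v=\xi-\xi_j$, which is centered and independent of $z_j$. By (F1), $|\xi_j|_j,|J\xi_j|_j\prec\epsilon^2$. The matrix $B_j=\nabla^2\ell_j(\tilde\theta)-\mathbb E\nabla^2\ell_j(\tilde\theta)$ is also centered, so
$$\mathbb E\,B_j[J\xi,\xi]=\mathbb E\,B_j[J\xi_j,\xi_j]=O(\epsilon^4).$$
Next, (S7) applied to the form $(u_1,u_2,u_3)\mapsto\mathbb E\nabla^3\ell_j(\tilde\theta)[Ju_1,u_2,u_3]$ gives
$$\mathbb E\,\nabla^3\ell_j(\tilde\theta)[J\xi,\xi,\xi]=\mathbb E\,\nabla^3\ell_j(\tilde\theta)[Jv,v,v]+O(\epsilon^4)=O(\epsilon^4).$$
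Averaging over $j$ in (S8) completes the proof. ∎

### S2.4 Gaussian coupling of a quadratic form

Let $\mathcal W$ denote the Wasserstein-1 distance. Part (b) below also follows from Bonis (2020). Theorem 1 needs the sharper part (a).

**Lemma S4.** *Let $X_1,\dots,X_N$ be independent centered vectors in $\mathbb R^d$, with $\sum_i\mathrm{Cov}X_i=I$ and $u^\top X_i\prec\|u\|/\sqrt N$ for every fixed $u$. Put $S=\sum_iX_i$.*

*(a) Let $d\le N$ and $Q(x)=\alpha^\top x+\frac12x^\top Bx$, with $B$ symmetric. Then $\mathcal W(Q(S),Q(Z))\lesssim\epsilon\mu$, where $\mu=\|\alpha\|+\sqrt d\,\|B\|$.*

*(b) For all $d$ and $N$, $\mathcal W(S,Z)\lesssim d/\sqrt N$.*

*Proof.* Take $Z$ independent of the $X_i$. For $\tau\in(0,\pi/2]$ put
$$s=\sin\tau,\quad\gamma=\cos\tau,\quad t=\gamma/s,\quad Y=\gamma S+sZ,\quad\dot Y=-sS+\gamma Z .$$
By Kantorovich duality, for (a) it suffices to bound
$$\mathbb Ef(Z)-\mathbb Ef(S)=\int_0^{\pi/2}\mathbb E\,\nabla f(Y)^\top\dot Y\,d\tau$$
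for $f=h\circ Q$, where $h$ is smooth and $|h'|\le1$.

*Step 1: the range $s\le\epsilon$.* We have
$$\nabla Q(Y)^\top\dot Y=\alpha^\top\dot Y+\gamma s(Z^\top BZ-S^\top BS)+(\gamma^2-s^2)S^\top BZ .$$
This has mean zero. Its $L^2$ norm is $O(\mu)$, because
$$\mathrm{Var}(S^\top BS)\le2\|B\|_F^2+\sum_i\mathbb E(X_i^\top BX_i)^2\lesssim d\|B\|^2 .$$
This range therefore contributes $O(\epsilon\mu)$. From now on, $s\ge\epsilon$.

*Step 2: an identity.* Let $X_i'$ be independent copies of the $X_i$. Define
$$D_i=X_i'-X_i,\qquad\chi_i=\mathbf 1\{\|D_i\|\le s\},\qquad L_i=\exp\big(tD_i^\top Z-t^2\|D_i\|^2/2\big).$$
Exchange $X_i$ with $X_i'$, and then translate $Z$ by $tD_i$:
$$\mathbb E\,\chi_iD_i^\top\nabla f(Y)=-\mathbb E\,\chi_iD_i^\top\nabla f(Y+\gamma D_i)=-\mathbb E\,\chi_iL_iD_i^\top\nabla f(Y).$$
Set
$$\omega_i=\chi_i(L_i-1)-2(1-\chi_i),\qquad U_i=\omega_iD_i,\qquad V=\sum_iU_i-2tZ .$$
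Since $\omega_i=\chi_i(1+L_i)-2$ and $\mathbb E[\sum_iD_i\mid S,Z]=-S$, we get
$$\mathbb E\,\nabla f(Y)^\top\dot Y=-\frac s2\,\mathbb E\,\nabla f(Y)^\top V. \tag{S9}$$
The case $f=Q$ shows that $\nabla Q(Y)^\top V$ is centered. We will prove
$$\mathrm{sd}\big(\nabla Q(Y)^\top V\big)\lesssim\mu\,(\epsilon/s+\epsilon^2/s^3). \tag{S10}$$
The integrand is then $O(\mu(\epsilon+\epsilon^2/s^2))$. Its integral over $s\ge\epsilon$ is $O(\epsilon\mu)$, which proves (a).

*Step 3: the conditional mean $\bar V=\mathbb E[V\mid Z]$.* Each $D_i$ is symmetric, and $\sum_i\mathbb ED_iD_i^\top=2I$. Hence $\bar V=-tPZ+\sum_i\Psi_i(Z)$, where
$$P=\sum_i\mathbb E(1-\chi_i)D_iD_i^\top,\qquad\Psi_i(Z)=\mathbb E[\chi_iD_i(L_i-1-tD_i^\top Z)\mid Z].$$
Since $\|D_i\|\prec\epsilon$ and $1-\chi_i\le\|D_i\|^2/s^2$, we have $\|P\|\lesssim\epsilon^2/s^2$.

Drop the index $i$. Use a star for quantities built from an independent copy of $(X_i,X_i')$ and the same $Z$, and put $x=t^2D^\top D^*$. Then $D^\top D^*\prec\sqrt d/N$, and $|x|\le1$ when $\chi\chi^*=1$. Integration over $Z$ gives
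$$\mathbb E_Z(L-1)(L^*-1)=e^x-1,$$
$$\mathbb E_Z(L-1-tD^\top Z)(L^*-1-tD^{*\top}Z)=e^x-1-x .$$
Also $\nabla\Psi=t\,\mathbb E[\chi DD^\top(L-1)\mid Z]$. In both lines below, the lowest-order term of the exponential series makes the integrand odd in $D$, so it has mean zero. For unit $u$,
$$\begin{aligned}\mathbb E(u^\top\Psi)^2&=\mathbb E\big[\chi\chi^*(u^\top D)(u^\top D^*)(e^x-1-x)\big]\lesssim t^6d^{3/2}/N^4,\\ \mathbb E\|\nabla\Psi\|_F^2&=t^2\,\mathbb E\big[\chi\chi^*(D^\top D^*)^2(e^x-1)\big]\lesssim t^6d^2/N^4 .\end{aligned} \tag{S11}$$
Both are $O(\epsilon^4s^{-6}N^{-2})$. Consequently,
$$\|u^\top\bar V\|_{L^2}\lesssim\|u\|\,\epsilon^2/s^3\qquad\text{for every fixed }u. \tag{S12}$$

*Step 4: fluctuations given $Z$.* Put $U_i^\circ=U_i-\mathbb E[U_i\mid Z]$ and $m(Z)=\mathbb E[\nabla Q(Y)^\top V\mid Z]$. Then
$$\begin{aligned}\nabla Q(Y)^\top V-m(Z)={}&\sum_i(\alpha+sBZ)^\top U_i^\circ+\gamma\sum_{i\ne j}X_j^\top BU_i^\circ\\&+\gamma\sum_i\big(X_i^\top BU_i^\circ-\mathbb E[X_i^\top BU_i^\circ\mid Z]\big)+\gamma S^\top B\bar V .\end{aligned}$$
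When $\chi_i=1$ we have $t\|D_i\|\le1$, so the $L^p$ norm of $L_i-1$ given $D_i$ is at most $C_pt\|D_i\|$. Also $1-\chi_i\le\|D_i\|/s$. Hence $\omega_i\prec\epsilon/s$ and $\|U_i^\circ\|\prec\epsilon^2/s$.

Given $Z$, the summands of the first and third sums are independent and centered. In the second sum, terms from different unordered pairs $\{i,j\}$ are orthogonal. The second moments of the three sums are therefore at most
$$\sum_i\mathbb E\,\omega_i^2\big((\alpha+sBZ)^\top D_i\big)^2,\qquad2\|B\|^2\sum_i\mathbb E\|U_i^\circ\|^2,\qquad\|B\|^2\sum_i\mathbb E\|X_i\|^2\|U_i^\circ\|^2 .$$
Each is $O(\mu^2\epsilon^2/s^2)$, since $(\alpha+sBZ)^\top D_i\prec\mu/\sqrt N$ and $N\epsilon^2=d$. The last term has second moment at most $\|B\|^2\mathbb E\|\bar V\|^2\lesssim\mu^2\epsilon^4/s^6$, by (S12).

*Step 5: fluctuations of $m(Z)$.* We have
$$m(Z)=(\alpha+sBZ)^\top\bar V+\gamma\sum_i\mathbb E[X_i^\top BU_i\mid Z].$$
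Put $\eta_i=(X_i+D_i)^\top BD_i\prec\|B\|\epsilon^2$. Since $s\,\mathrm{div}(B\Psi_i)=\gamma\,\mathbb E[\chi_iD_i^\top BD_i(L_i-1)\mid Z]$, the function $m(Z)$ equals a constant plus
$$\alpha^\top\bar V-\gamma Z^\top BPZ+s\sum_i\big(Z^\top B\Psi_i-\mathrm{div}(B\Psi_i)\big)+\gamma\sum_i\mathbb E[\eta_i\chi_i(L_i-1)\mid Z].$$
The first two terms have standard deviation $O(\mu\epsilon^2/s^3)$, by (S12) and the bound on $P$.

For a smooth vector field $v$, Gaussian integration by parts gives
$$\mathbb E(Z^\top v-\mathrm{div}\,v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2 .$$
By (S11), the third term thus has $L^2$ norm $O(\sqrt d\,\|B\|\epsilon^2/s^3)$.

Each summand of the fourth term has second moment
$$\mathbb E[\eta\eta^*\chi\chi^*(e^x-1)]\le t^2\|\mathbb E\,\eta\chi D\|^2+\mathbb E|\eta\eta^*|x^2\lesssim\|B\|^2\epsilon^4\Big(\frac{t^2}N+\frac{t^4d}{N^2}\Big)\lesssim\frac{\|B\|^2\epsilon^4}{s^2N}.$$
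The last step uses $s\ge\epsilon$. Summing the $N$ square roots gives $O(\sqrt d\,\|B\|\epsilon/s)$. This proves (S10).

*Part (b).* If $d>N$, use $\mathcal W(S,Z)\le2\sqrt d$. Otherwise let $f$ be smooth and 1-Lipschitz. For $s\le\epsilon$, the integrand is at most $\mathbb E\|\dot Y\|\le\sqrt d$. For $s\ge\epsilon$, identity (S9) still holds. Applying (S10) with $B=0$ to each coordinate gives $\mathbb E\|V\|\lesssim\sqrt d\,(\epsilon/s+\epsilon^2/s^3)$. Integration gives $O(\epsilon\sqrt d)$. ∎

### S2.5 Proof of Theorem 1

Write $\Sigma=\Sigma(\tilde\theta)$ and $X_i=N^{-1/2}\Sigma^{-1/2}(g_i-\mathbb Eg_i)$. By (A3) and (S3), these vectors satisfy the hypotheses of Lemma S4. We have $q(\xi)=Q(S)$, with
$$\alpha=-N^{-1/2}\Sigma^{1/2}H^{-1}a,\qquad B=N^{-1}\Sigma^{1/2}H^{-1}AH^{-1}\Sigma^{1/2}.$$
Here $\|\alpha\|\asymp\beta/\sqrt N$, and all eigenvalues of $B$ are of order $1/N$. Thus $\mu\asymp\sigma$ and $\mathrm{Var}\,G=\|\alpha\|^2+\frac12\|B\|_F^2\asymp\sigma^2$.

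Take an optimal coupling of the scalars $Q(S)$ and $Q(Z)$, and draw $Z$ from its conditional law given $Q(Z)$. Since $\mathbb EQ(S)=\mathbb EQ(Z)$, we have $\kappa=\mathbb EF$ and
$$\mathrm{Rem}=(F-\mathbb EF)+(Q(S)-Q(Z)).$$
Lemmas S2–S4 give the two bounds. ∎

### S2.6 Proofs of Corollaries 1 and 2

*Corollary 1.* Taylor's formula gives $\tilde\theta-\theta^*=-H_*^{-1}b+O(\beta^2)$. Hence
$$R(\tilde\theta)-R(\theta^*)=\tfrac12b^\top\Omega b+O(\beta^3),\qquad a=-\nabla^2R(\theta^*)H_*^{-1}b+O(\beta^2).$$
By (A2), the matrices $\nabla^2R$, $\nabla^2\tilde R$ and $\Sigma$ change by $O(\beta)$ in operator norm between $\theta^*$ and $\tilde\theta$. The same holds for $\Sigma^{1/2}$, because $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|/\sqrt\lambda$ whenever $P\succeq\lambda I$ and $P'\succeq0$. Therefore
$$\mathbb E|G-G_*|\lesssim\beta^3+\beta^2/\sqrt N+\beta d/N .$$
Now use $\beta^2/\sqrt N\le\beta^3+\beta/N$ and Theorem 1. ∎

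*Corollary 2.* For polynomials of degree two in a Gaussian vector, the inequality of Carbery and Wright (2001) gives
$$\sup_x\mathbb P\big(|G-x|\le\eta\,\mathrm{sd}(G)\big)\le C\sqrt\eta .$$
With Markov's inequality, $d_K(\mathcal E,G+\kappa)\lesssim\epsilon/\eta+\sqrt\eta$. Taking $\eta=\epsilon^{2/3}$ proves the first claim.

Let $\delta=d_K(G,G+\kappa)$. The same inequality gives $\delta\lesssim\sqrt{|\kappa|/\sigma}$. Conversely, let $\kappa\ne0$. Every interval of length $|\kappa|$ has probability at most $\delta$ under the law of $G$. Chebyshev's inequality then gives
$$\tfrac34\le\delta\,\big(1+4\,\mathrm{sd}(G)/|\kappa|\big).$$
So $\delta\to0$ if and only if $\kappa/\sigma\to0$.

It remains to show that
$$(\beta\epsilon^2+\epsilon^4)/\sigma\to0\quad\Longleftrightarrow\quad(1). \tag{S13}$$
The ratio on the left is of order
$$\min\Big\{\frac d{\sqrt N},\,\beta\sqrt d\Big\}+\min\Big\{\frac{d^2}{\beta N^{3/2}},\,\frac{d^{3/2}}N\Big\}.$$
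Thus (1) is sufficient. Conversely, suppose the ratio tends to zero but $d\gtrsim N^{2/3}$ along a subsequence. The first minimum forces $\beta\sqrt d\to0$ there. Then $d^2/(\beta N^{3/2})\to\infty$, so the second minimum does not tend to zero. This contradiction proves (S13). ∎

### S2.7 Proof of Theorem 3

Consider at most $m$ independent observations satisfying (A2), where $m\ge d$. Put
$$\nu_m=m^{-1}\sum_i(\nabla\ell_i-\mathbb E\nabla\ell_i),\qquad\epsilon_m=\sqrt{d/m}.$$
For fixed $\theta,\theta'$ and $x\ge1$, Bernstein's inequality on a net of the sphere gives
$$\mathbb P\big(\|\nu_m(\theta)-\nu_m(\theta')\|>Cx\epsilon_m\|\theta-\theta'\|\big)\le2e^{-xd}.$$
The set $\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}$ has $2^{-j}r$-nets of log-cardinality $O((j+1)d)$. Take a union bound over the links between consecutive nets and sum over $j$. This gives
$$\sup_{\|\theta-\theta^*\|\le r}\|\nu_m(\theta)-\nu_m(\theta^*)\|\prec r\epsilon_m .$$
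Since $\|\nu_m(\theta^*)\|\prec\epsilon_m$, the choice $r=K$ gives $\sup_\Theta\|\nu_m\|\prec\epsilon_m$. Summing over the shells $r=2^j\epsilon_m$ gives
$$\sup_{\theta\in\Theta}\frac{\|\nu_m(\theta)-\nu_m(\theta^*)\|}{\|\theta-\theta^*\|^2+\epsilon_m^2}\prec\sum_{j\ge0}2^{-j}\lesssim1 .$$

Apply these bounds to the real data with $m=n=n_0+n_1$. That process does not involve the generator. Then apply them to the synthetic data with $m=N$, conditionally on $\mathcal F$ and on the event where the hypotheses hold.

The process $\nu=\nabla\hat R-\nabla\tilde R$ is $n/N$ times the first process plus the second. Since $(n/N)\epsilon_n\le\epsilon$ and $(n/N)\epsilon_n^2=\epsilon^2$, we have, uniformly in $\theta$,
$$\|\nu(\theta)\|=O_P(\epsilon),\qquad\|\nu(\theta)-\nu(\theta^*)\|=O_P(1)\,\big(\|\theta-\theta^*\|^2+\epsilon^2\big).$$

Optimality gives $\nabla\hat R(\hat\theta)^\top(\hat\theta-\tilde\theta)\le0$. By strong convexity of $\tilde R$, it follows that $\|\hat\theta-\tilde\theta\|\le\sup_\Theta\|\nu\|/\lambda$. So $\hat\theta$ is interior with probability tending to one, and $\|\hat\theta-\theta^*\|=O_P(\beta+\epsilon)$. The equation $\nabla\tilde R(\hat\theta)+\nu(\hat\theta)=0$ becomes
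$$H_*(\hat\theta-\theta^*)=-b-\nu(\theta^*)+O_P\big((\beta+\epsilon)^2\big).$$
Expanding $R$ at $\theta^*$ gives the theorem with $\nu(\theta^*)$ in place of $\zeta$.

Finally, apply Lemma S4(b) to each of the three groups, using independent auxiliary randomness and conditioning on $\mathcal F$ for the synthetic group. Each centered gradient sum is within $O_P(d)$ of its Gaussian counterpart. Hence $\|\nu(\theta^*)-\zeta\|=O_P(\epsilon^2)$, and the resulting error is absorbed in the remainder. ∎
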